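# Active configurations for robust $\mathcal H_\infty$ synthesis: sharp bounds in terms of loop size and frequency resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust structured controllers are commonly tuned by alternating multi-model synthesis with a worst-case search that supplies new active configurations. The usual termination bounds for this loop are exponential in the number of uncertain parameters or of controller parameters. This paper proves bounds in which neither number appears. We assume that each tuned controller keeps a fixed generalized stability margin on the active configurations, and that the right half-plane is covered by $V$ discs on which every plant varies slowly. With $n$ inputs and outputs in total and tolerance $\epsilon$, the loop then stops after $O(V\epsilon^{-2n})$ iterations for weighted $\mathcal H_\infty$ requirements, whatever the constraints on the parameters and even with local solvers. For the loop-shaping criterion, the worst case over plants and controller structures is $\Theta(V\epsilon^{1-n})$ with a global search and $\Theta(V\epsilon^{-n})$ with a local one. An $\mathcal H_2$ requirement can force $2^{\Omega(V)}$ iterations. For a collocated flexible satellite with damping at least $\zeta$ and bounded mass and frequency ratios, the residual mass constraint gives $V=O(1/\zeta)$ for any number of modes. If each mode and body has its own affine parameters and the nominal model is strictly feasible, a list of configurations that certifies global robustness to accuracy $\epsilon$ can be computed in time linear in the number of modes and bodies.

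## I. Introduction

The design of a structured controller for a plant with real uncertain parameters leads to the problem

$$
\min_{K\in\mathcal K}\ \max_{\delta\in\mathcal D}\|T_1(K,\delta)\|_\infty
\quad\text{subject to}\quad
\max_{\delta\in\mathcal D}\|T_i(K,\delta)\|_\infty\le 1,\quad 2\le i\le n_T, \tag{1}
$$

where the $T_i$ are closed-loop transfer functions and $\mathcal D\subset[-1,1]^m$. Checking a single controller is already NP-hard [3]. Apkarian, Dao and Noll [2] therefore tune $K$ on a finite set of active configurations, search for a configuration on which $K$ performs worse, add it to the set, and repeat. Kassarian, Sanfedino, Alazard and Marrazza [1] extend this loop to sets $\mathcal D$ defined by nonlinear constraints, using sequential quadratic programming as a local search. Their satellite benchmark has 43 uncertain parameters and 72 controller parameters, and it ends with 12 to 24 active configurations.

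Existing theory does not establish that the loop scales. It is an exchange method for semi-infinite programming [4], [6]. The standard packing argument for such methods [5] bounds the number of iterations by $O(\epsilon^{-d})$, where $d$ is the number of decision variables. Applied to $\mathcal D$, it gives $O(\epsilon^{-m})$. Randomized methods [7] need a number of samples independent of $m$, but they control a probability of violation and not the worst case.

The goal of this paper is to determine what governs the number of active configurations. The starting observation is that instability, or the violation of an $\mathcal H_\infty$ requirement, is witnessed by one complex frequency and one signal vector. A new configuration must differ from all earlier ones at its own witness, and the dimension of the space of witnesses depends only on the total number $n$ of plant inputs and outputs.

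All our upper bounds assume that the tuned controllers keep a stability margin $1/\Gamma$ on the active configurations. The iteration bounds also involve the number $V$ of discs needed to resolve the frequency responses (Definition 2). For fixed $n$, $n_T$ and $\Gamma$, we prove the following.

1. The loop stops after $O(V\epsilon^{-2n})$ iterations, for any $\mathcal D$, any $\mathcal K$ and any solvers (Proposition 1).
2. For the loop-shaping criterion, the worst-case number of iterations is of exact order $V\epsilon^{1-n}$ with a global search and $V\epsilon^{-n}$ with a local search (Propositions 2 and 3). This is the main result. Local search thus costs one factor $1/\epsilon$ in the iteration count.
3. No bound polynomial in $V$ holds for $\mathcal H_2$ requirements (Proposition 4).
4. For a collocated flexible satellite with bounded mass and frequency ratios and a lower bound on damping, the constraint studied in [1] makes $V$ independent of the number of modes (Proposition 5). With separate affine parameters and a strictly feasible nominal model, global worst-case search to accuracy $\epsilon$ reduces in linear time to a list of bounded length (Proposition 6).

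These are worst-case bounds with large constants. They show how the method scales, but do not predict the counts observed in [1].

Several ingredients come from earlier work. Describing uncertainty frequency by frequency is the principle of templates and value sets [8], [9]. We use the geometry of the pointwise gap metric [10], [11]. The volume argument of Section III is inspired by the polyhedral approximation of convex bodies [13]–[15], and the algorithm of Section IV uses list trimming and merging [16], [17]. To our knowledge, the resulting bounds on the loop of [1], [2] are new.

## Notations

$\mathbb C_+$ is the closed right half-plane together with $\infty$, and *the axis* is $j\mathbb R\cup\{\infty\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{Re}X$ for the Hermitian part of $X$.

The gap between two subspaces is the norm of the difference of their orthogonal projectors. The graph of a matrix $X$ is $\{(Xu,u)\}$, and the gap between the graphs of $X$ and $X'$ is at most $\|X-X'\|$. The angle between a vector and a subspace is
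$$d(\kappa,\mathcal G)=\arcsin\big(\operatorname{dist}(\kappa,\mathcal G)/|\kappa|\big).$$
It is a distance in projective space, so the triangle inequality applies to it.

The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ denote constants that depend only on $n$. Their values may change from line to line. Throughout, $\Gamma\ge1$ and $0<\epsilon\le1$.

## II. Termination of the active configurations approach

### A. Graphs, runs and cells

The plant $P(s,\delta)$ has $n_u$ inputs and $n_y$ outputs, and $n=n_u+n_y$. The loop is closed by $u=Ky$. Plants and controllers are proper and real rational, with stabilizable and detectable realizations of any order. Consider the subspaces of $\mathbb C^n$
$$\mathcal G_\delta(s)=\{(P(s,\delta)u,u)\},\qquad \mathcal L_K(s)=\{(y,K(s)y)\}.$$
They extend holomorphically through the poles. The projector onto $\mathcal G_\delta$ along $\mathcal L_K$ is
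$$H(s;K,\delta)=\begin{bmatrix}P\\ I\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}-K& I\end{bmatrix}.$$
We use two standard facts [10], [11].

- **(F1)** The loop is well posed and internally stable if and only if $\mathcal G_\delta(s)\cap\mathcal L_K(s)=\{0\}$ for all $s\in\mathbb C_+$.
- **(F2)** $\|H\|=\|I-H\|=1/\sin\theta$, where $\theta=\min_{\kappa\in\mathcal L_K\setminus\{0\}}d(\kappa,\mathcal G_\delta)$.

Let $\gamma(K,\delta)=\|H\|_\infty$ if the loop is stable, and $\gamma(K,\delta)=\infty$ otherwise. This is the loop-shaping criterion [12], and $1/\gamma$ is the generalized stability margin. By the maximum principle, $\|H(s)\|\le\gamma$ on all of $\mathbb C_+$.

The requirements have the form
$$T_i=A_iHB_i+D_i,\qquad 1\le i\le n_T,$$
with fixed stable weights, scaled so that $\|A_i\|_\infty,\|B_i\|_\infty\le1$. This covers all weighted sensitivity functions. Other performance channels can be included in $P$ by padding $K$ with zeros, and they then count in $n$.

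**Algorithm 1** (active configurations [1], [2])

- *Initialization:* $\mathcal D_a=\{\delta_0\}$, the nominal configuration.
- *Step 1:* Tune $K\in\mathcal K$ on $\mathcal D_a$. Set $\beta_i=\max_{\delta\in\mathcal D_a}\|T_i(K,\delta)\|_\infty$.
- *Step 2:* Search for $\delta\in\mathcal D$ that makes the loop unstable. If one is found, add it to $\mathcal D_a$ and go to Step 1.
- *Step 3:* Search for $\delta\in\mathcal D$ and $i$ with $\|T_i(K,\delta)\|_\infty>\beta_i+\epsilon$. If one is found, add it to $\mathcal D_a$ and go to Step 1. Otherwise stop.

We take the threshold on the spectral abscissa in Step 2 to be zero. The tests of [1], with tolerances $\epsilon_1$ and $\epsilon_2$, imply the test of Step 3 with $\epsilon=\min(\epsilon_1\underline\beta,\epsilon_2)$, up to the scaling of the weights. Here $\underline\beta>0$ is a lower bound on the objective. For $T_1=H$ one can take $\underline\beta=1$.

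**Definition 1 – Runs.** *A run of length $N$ consists of $\delta_0,\dots,\delta_N\in\mathcal D$ and $K_1,\dots,K_N\in\mathcal K$ such that, for each $k\ge1$:*

*(i) $\gamma(K_k,\delta_l)\le\Gamma$ for all $l<k$;*

*(ii) either the loop $(K_k,\delta_k)$ is unstable, or $\|T_i(K_k,\delta_k)\|_\infty>\beta_{i,k}+\epsilon$ for some $i$, where $\beta_{i,k}=\max_{l<k}\|T_i(K_k,\delta_l)\|_\infty$.*

Condition (i) is the margin assumption, and it is all we ask of Step 1. It can be imposed as a hard requirement. It is automatic if Step 1 minimizes $\gamma$ globally and the robust optimum is at most $\Gamma$. Under (i), the iterations of Algorithm 1 form a run. If several configurations are added per iteration, keeping one violating configuration from each iteration gives a run.

**Definition 2 – Cells and slow systems.** *A cell is a set $\phi(\{|z|\le1\})$, where $\phi(z)=s_0+jrz$ or $\phi(z)=jr/z$, with $r>0$. A cover is a finite family of cells whose union contains $\mathbb C_+$, such that each cell meeting the axis has $\phi(0)$ on the axis. A plant or controller with subspace $\mathcal S(s)$ is slow on a cell if*
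$$\operatorname{gap}\big(\mathcal S(\phi(z)),\mathcal S(\phi(0))\big)\le\tfrac12\qquad\text{for }|z|\le2 .$$

Slowness concerns each system separately. Two slow plants can be arbitrarily far from each other. In a cell that meets the axis, the axis corresponds to real $z$.

**Lemma 1 – Properties of slow systems.**

*a) Derivatives. If $\mathcal S$ is slow on a cell, the orthogonal projector onto $\mathcal S(\phi(z))$ has first and second real derivatives bounded by $C$ for $|z|\le1$.*

*b) Packing. Let $\mathcal S_1,\dots,\mathcal S_N$ be slow on a cell, let $s_k$ lie in the cell, and let $v_k\in\mathcal S_k(s_k)$ be unit vectors. Let $0<\eta\le1$. Suppose that for all $k\neq l$, at least one of $\operatorname{dist}(v_k,\mathcal S_l(s_k))$ and $\operatorname{dist}(v_l,\mathcal S_k(s_l))$ is at least $\eta$. Then $N\le C_n\eta^{-2n}$. If all $s_k$ lie on the axis, then $N\le C_n\eta^{1-2n}$.*

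*c) Example. Let $0<\zeta\le1$. Systems that are holomorphic and bounded by an absolute constant on $\{\operatorname{Re}s\ge-\zeta/2\}\cup\{|s|\ge12\}$ are slow on a common cover with at most $C/\zeta$ cells.*

*Proof.* a) In unitary coordinates adapted to $\mathcal S(\phi(0))$, the subspace is the graph of a holomorphic matrix $X(z)$ with $\|X(z)\|\le1/\sqrt3$ for $|z|\le2$. Its projector is $\left[\begin{smallmatrix}X\\ I\end{smallmatrix}\right](I+X^*X)^{-1}[X^*\ \ I]$. Cauchy's estimates give the claim.

b) Write $s_k=\phi(z_k)$. By a), both distances are at most
$$\min_{|a|=1}|v_k-av_l|+C|z_k-z_l|.$$
The pairs $(z_k,[v_k])$ are therefore $c\eta$-separated in the product of the unit disc and $\mathbb{CP}^{n-1}$. This space has real dimension $2n$, or $2n-1$ when $z$ is restricted to be real.

c) By the Schwarz lemma, a function bounded by $C$ on a disc varies by at most $1/2$ on the concentric disc scaled by a small factor $c$. We may thus use one cell $\{|s|\ge C\}$, cells of radius $c\zeta$ centered on the axis, and cells of radius $c\operatorname{Re}s_0$ elsewhere. Within $|s|\le C$, a strip $0\le\operatorname{Re}s\le c\zeta/2$ needs $C/\zeta$ cells, and each further strip $x\le\operatorname{Re}s\le2x$ needs $C/x$ cells. The sum is geometric. ∎

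### B. A bound for weighted requirements

**Proposition 1 – Termination with arbitrary solvers.** *Consider a cover with $V$ cells. Suppose that on each cell, either all plants are slow or all controllers in $\mathcal K$ are slow. Then every run satisfies*
$$N\le C_n\,n_T\,V\,(\Gamma^2/\epsilon)^{2n}.$$

*Proof.* Fix $k$. We choose a witness according to the two cases of Definition 1(ii).

- If $(K_k,\delta_k)$ is unstable, (F1) gives $s_k\in\mathbb C_+$ and a nonzero $v\in\mathcal G_{\delta_k}(s_k)\cap\mathcal L_{K_k}(s_k)$. Put $\kappa=-v$ and $x=0$.
- Otherwise there are $i$, a point $s_k$ of the axis and a unit vector $w$ with $|T_i(s_k;K_k,\delta_k)w|>\beta_{i,k}+\epsilon$. Put $x=B_i(s_k)w$, $v=H(s_k;K_k,\delta_k)x$ and $\kappa=x-v$.

In both cases $x=v+\kappa$, with $v\in\mathcal G_{\delta_k}(s_k)$, $\kappa\in\mathcal L_{K_k}(s_k)$ and $|x|\le1$.

Let $H'$ be a projector with $\|H'\|=\|I-H'\|\le\Gamma$. In the second case, suppose also that at $s_k$
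$$|(A_iH'B_i+D_i)w|\le\beta_{i,k}+\epsilon/2. \tag{2}$$
Put $e=H'x-v=\kappa-(I-H')x$. In the first case $|e|=|v|=|\kappa|$. In the second case $|e|\ge\epsilon/2$ and $\max(|v|,|\kappa|)\le|e|+\Gamma$. Hence, in both cases,
$$e\ne0,\qquad |e|\ge\frac{\epsilon}{3\Gamma}\max(|v|,|\kappa|). \tag{3}$$
Set $\eta=\epsilon/(3\Gamma^2)$, and assign $k$ to a cell containing $s_k$.

*Cells on which the plants are slow.* For $l<k$, take $H'=H(s_k;K_k,\delta_l)$. It has the required properties by Definition 1. Since $H'\kappa=0$, we have $e=-(I-H')v$. Since $I-H'$ vanishes on $\mathcal G_{\delta_l}(s_k)$, we get $|e|\le\Gamma\operatorname{dist}(v,\mathcal G_{\delta_l}(s_k))$. By (3), $v\neq0$ and
$$\operatorname{dist}(v/|v|,\mathcal G_{\delta_l}(s_k))\ge\eta .$$
By Lemma 1.b), the cell receives at most $C_n\eta^{-2n}$ indices.

*Cells on which the controllers are slow.* Put the unstable indices in one class. Classify the others by $i$ and by an interval of length $\epsilon/2$ containing $\beta_{i,k}$. Since $\beta_{i,k}$ is within $\Gamma$ of $\|D_i\|_\infty$, this makes at most $5n_T\Gamma/\epsilon$ further classes.

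For $l>k$ in the same class, take $H'=H(s_k;K_l,\delta_k)$. Its norm is at most $\Gamma$, and in the second case (2) holds because $\beta_{i,l}\le\beta_{i,k}+\epsilon/2$. Now $e=H'\kappa$, and $H'$ vanishes on $\mathcal L_{K_l}(s_k)$. By (3), $\kappa\ne0$ and $\operatorname{dist}(\kappa/|\kappa|,\mathcal L_{K_l}(s_k))\ge\eta$. By Lemma 1.b), the unstable class has at most $C_n\eta^{-2n}$ elements, and each other class has at most $C_n\eta^{1-2n}$. Summing over classes and cells completes the proof. ∎

*Remark 1.* The set $\mathcal D$ need not be convex or connected. If the controllers are slow on every cell, no regularity of the plants is needed, and their modes may be undamped.

## III. Sharp bounds for the loop-shaping criterion

### A. Upper bounds

We now take $n_T=1$ and $T_1=H$, with any shaping weights absorbed in the plant. A run is *exact* if, whenever $(K_k,\delta_k)$ is stable, $\delta_k$ maximizes $\gamma(K_k,\cdot)$ over $\mathcal D$. Global searches in Steps 2 and 3 produce exact runs.

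**Proposition 2 – Number of active configurations.** *Let $n_T=1$ and $T_1=H$. Suppose that all plants are slow on each cell of a cover with $V$ cells.*

*a) Any search. Every run has $N\le C_n\Gamma^{3n+1}V\epsilon^{-n}$.*

*b) Global search. Every exact run has $N\le C_n\Gamma^{3n+1}V\epsilon^{1-n}$.*

*c) Validation set. Suppose also that $\mathcal D$ is compact and that $\mathcal G_\delta(s)$ is continuous on $\mathbb C_+\times\mathcal D$. There is a set $S\subset\mathcal D$ of at most $C_n\Gamma^{3n+1}V\epsilon^{1-n}$ configurations such that, for every controller of any order,*
$$\max_{S}\gamma(K,\cdot)\le\Gamma\quad\Longrightarrow\quad\max_{\mathcal D}\gamma(K,\cdot)\le\max_S\gamma(K,\cdot)+\epsilon. \tag{4}$$

*Proof.* Put $b=1/\Gamma$ and $e=\epsilon b^2/2$. For each $k$, choose $s_k\in\mathbb C_+$ and a unit vector $\kappa_k\in\mathcal L_{K_k}(s_k)$ that minimize $\theta_k=d(\kappa_k,\mathcal G_{\delta_k}(s_k))$. Then $\sin\theta_k=1/\gamma(K_k,\delta_k)$. If the loop is stable, we take $s_k$ on the axis.

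For $1\le\beta\le\Gamma$ we have $1/\beta-1/(\beta+\epsilon)\ge e$. Definition 1 and (F2) therefore give
$$d(\kappa_k,\mathcal G_{\delta_l}(s_k))\ge\max(b,\ \theta_k+e)\qquad(l<k). \tag{5}$$
Write $\kappa_k=\cos\theta_k\,v_k+\sin\theta_k\,w_k$, with unit vectors $v_k\in\mathcal G_{\delta_k}(s_k)$ and $w_k\perp\mathcal G_{\delta_k}(s_k)$.

*1) Indices with $\theta_k<b/2$.* By (5), $d(v_k,\mathcal G_{\delta_l}(s_k))\ge b/2$ for $l<k$. By Lemma 1.b), there are at most $C_nV\Gamma^{2n}$ such indices. They include all the unstable ones.

It remains to count, in one cell, the indices with $\theta_k\ge b/2$. For these, $s_k=\phi(t_k)$ with $t_k\in[-1,1]$.

*2) A convex function for each plant.* Let $X=[-1,1]\times\{\kappa\in\mathbb C^n:|\kappa|\le1\}$, viewed as a subset of $\mathbb R^{2n+1}$. Let $\Pi_\delta(t)$ be the orthogonal projector onto $\mathcal G_\delta(\phi(t))$, and define
$$g_\delta(t,\kappa)=\kappa^*\Pi_\delta(t)\kappa+C_0(t^2+|\kappa|^2).$$
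By Lemma 1.a), an absolute constant $C_0$ makes $\nabla^2g_\delta\succeq I$ on $X$. Moreover $|\nabla g_\delta|\le C$ and $|g_\delta-g_{\delta'}|\le1$ on $X$.

*3) A three-dimensional set of witnesses.* Let $\kappa_k(r)=\cos r\,v_k+\sin r\,w_k$ and
$$W_k=\{(t_k,\,a\kappa_k(r)):\ b/4\le r\le b/2,\ \ a\in\mathbb C,\ \ 1/2\le|a|\le1\}.$$
The vector $\kappa_k(r)$ makes an angle $r$ with $\mathcal G_{\delta_k}(s_k)$ and an angle $\theta_k-r$ with $\kappa_k$. By (5), it makes an angle at least $r+e$ with $\mathcal G_{\delta_l}(s_k)$ for $l<k$. Thus, on $W_k$,
$$g_{\delta_k}-g_{\delta_l}\ \ge\ \tfrac14\big(\cos^2r-\cos^2(r+e)\big)=\tfrac14\sin e\,\sin(2r+e)\ \ge\ \eta:=\frac{\epsilon b^3}{64}. \tag{6}$$
In an exact run, $d(\kappa_k,\mathcal G_\delta(s_k))\ge\theta_k$ for every $\delta\in\mathcal D$. The same triangle inequality then gives
$$g_{\delta_k}\ge g_\delta\quad\text{on }W_k,\ \text{ for all }\delta\in\mathcal D. \tag{7}$$

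*4) A potential.* For $y\in\mathbb R^{2n+1}$, define
$$\Psi_k(y)=\max_{x\in X}\Big[x\cdot y-\max_{l\le k}g_{\delta_l}(x)\Big].$$
Define $\Psi_{\mathcal D}$ in the same way, with the supremum over all $\delta\in\mathcal D$. Then
$$\Psi_0\ge\Psi_1\ge\dots\ge\Psi_{\mathcal D}\ge\Psi_0-1 .$$
Put $\rho=\sqrt\eta$, and let $U_k$ be the union of the open balls of radius $\rho$ centered at the points $\nabla g_{\delta_k}(x)$, $x\in W_k$. Let $y$ lie in the ball associated with $x$. Strong convexity and (6) give, respectively,
$$\Psi_k(y)<x\cdot y-g_{\delta_k}(x)+\eta/2,\qquad \Psi_{k-1}(y)\ge x\cdot y-g_{\delta_k}(x)+\eta .$$
Hence $\Psi_{k-1}-\Psi_k>\eta/2$ on $U_k$, and each $y$ belongs to at most $2/\eta$ of the sets $U_k$.

In an exact run, (7) also gives $\Psi_{\mathcal D}(y)\ge x\cdot y-g_{\delta_k}(x)$. Then $\Psi_k-\Psi_{\mathcal D}<\eta/2$ on $U_k$, so no later drop of $\eta/2$ can occur there. The sets $U_k$ are then pairwise disjoint.

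*5) Volume.* On the parameter domain of $W_k$,
$$|a\kappa_k(r)-a'\kappa_k(r')|\ge c\,(|a-a'|+|r-r'|).$$
So $W_k$ contains at least $cb\rho^{-3}$ points that are $\rho$-separated. By strong convexity, their images under $\nabla g_{\delta_k}$ are also $\rho$-separated. Therefore
$$\operatorname{vol}U_k\ge c_n\,b\,\rho^{-3}\rho^{2n+1}=c_n\,b\,\eta^{n-1}.$$
All the $U_k$ lie in a ball of radius $C$. The cell thus receives at most $C_n\Gamma\eta^{-n}$ indices, and at most $C_n\Gamma\eta^{1-n}$ if the run is exact. This proves a) and b).

For c), let $\mathcal K$ be the set of all controllers, take an exact run of maximal length, and put $S=\{\delta_0,\dots,\delta_N\}$. By compactness, every controller has a worst case in $\mathcal D$. A controller violating (4) would extend the run, which is impossible. ∎

### B. Lower bounds

The orders in $V$ and $\epsilon$ cannot be improved, even with one uncertain parameter and a globally optimal Step 1.

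**Proposition 3 – Sharpness.** *Let $n_u,n_y\ge1$, $\Gamma\ge2$, $V\ge C$ and $\epsilon\le c$, and let $n_T=1$, $T_1=H$. For each statement below, there are a finite set $\mathcal K$ and a plant depending smoothly on $\delta\in[-1,1]$, slow on a cover with at most $V$ cells, such that the statement holds when Step 1 is solved globally.*

*a) With a global search, Algorithm 1 makes at least $c_nV\epsilon^{1-n}$ iterations. Every set satisfying (4) has at least that many elements.*

*b) Algorithm 1 has a run of length at least $c_nV\epsilon^{-n}$ in which each $\delta_k$ is a local maximizer of $\gamma(K_k,\cdot)$.*

*Proof. 1) Building blocks.* Let $\zeta=C/V\le1/10$. For $\omega\in[1,2]$, put
$$\psi_\omega(s)=\frac{2\zeta s}{s^2+2\zeta s+\omega^2}.$$
Then $\psi_\omega(j\omega)=1$, and for $\nu\ge0$,
$$|\psi_\omega(j\nu)|^2\le\Big(1+\frac{(\nu-\omega)^2}{4\zeta^2}\Big)^{-1}. \tag{8}$$
Any complex unit vector $a$ is the value at $j\omega$ of a real rational vector $a(s)$ with entries
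$$\pm|a_i|\Big(\frac{p_i-s}{p_i+s}\Big)^2,\qquad p_i\in[\omega/3,3\omega].$$
Indeed, the phase of the squared factor sweeps an interval longer than $\pi$.

For a rank-one matrix $R=ab^T$ with unit vectors $a,b$, put $F_{\omega,R}(s)=\psi_\omega(s)a(s)b(s)^T$. It has rank at most one, and
$$F_{\omega,R}(j\omega)=R,\qquad\|F_{\omega,R}(j\nu)\|=|\psi_\omega(j\nu)| .$$
The functions $tF_{\omega,R}$, $0\le t\le1$, satisfy the hypothesis of Lemma 1.c). They are thus slow on a cover with at most $V$ cells, and by Cauchy's estimate they are $C/\zeta$-Lipschitz on the axis.

For $\xi=(\omega,R)$ with $R$ of size $n_y\times n_u$, write $F_\xi=F_{\omega,R}$ and $K_\xi=\frac12F_{\omega,R^*}$.

*2) Each controller has its own worst plant.* Consider $K=K_\xi$ and $P=t\lambda F_{\xi'}$, with $\lambda\in[1/4,1/2]$ and $t\in[0,1]$. The loop is stable by the small gain theorem. Put $\bar\alpha_1=\arctan\lambda$ and $\bar\alpha_2=\arctan\frac12$.

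At a frequency $\nu\ge0$, unit vectors of the two subspaces have the form
$$v=(\sin\alpha_1\,y_1,\ \cos\alpha_1\,u_1),\qquad \kappa=(\cos\alpha_2\,y_2,\ \sin\alpha_2\,u_2),$$
with unit vectors $y_i,u_i$ and $0\le\alpha_i\le\bar\alpha_i$. Then
$$\operatorname{Re}\kappa^*v=\sin(\alpha_1+\alpha_2)-\tfrac12\sin\alpha_1\cos\alpha_2|y_1-y_2|^2-\tfrac12\cos\alpha_1\sin\alpha_2|u_1-u_2|^2. \tag{9}$$
By (F2),
$$\gamma\le\gamma_\lambda:=1/\cos(\bar\alpha_1+\bar\alpha_2)\le5/3,$$
with $\gamma=\gamma_\lambda$ when $\xi'=\xi$ and $t=1$.

Suppose that $\gamma>\gamma_\lambda-3\epsilon$. Then (9) is at least $\sin(\bar\alpha_1+\bar\alpha_2)-C\epsilon$ for some $\nu,v,\kappa$. This forces
$$\alpha_i\ge\bar\alpha_i-C\epsilon,\qquad |y_1-y_2|+|u_1-u_2|\le C\sqrt\epsilon .$$
The first inequality shows that $t|\psi_{\omega'}(j\nu)|$ and $|\psi_\omega(j\nu)|$ are at least $1-C\epsilon$. By (8), both $\omega$ and $\omega'$ are within $C\zeta\sqrt\epsilon$ of $\nu$.

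Next, $P(j\nu)$ has rank one, so $P(j\nu)=y_1z^*$ with $|z|\le\lambda$ and $z^*u_1=\tan\alpha_1\ge\lambda-C\epsilon$. Hence $P(j\nu)/\lambda$ is within $C\sqrt\epsilon$ of $y_1u_1^*$. Likewise $2K(j\nu)$ is within $C\sqrt\epsilon$ of $u_2y_2^*$. With the Lipschitz bound, we conclude that
$$|\omega-\omega'|\le C\zeta\sqrt\epsilon,\qquad\|R-R'\|\le C\sqrt\epsilon. \tag{10}$$

Rank-one matrices of norm one form a compact manifold of real dimension $2n-3$. So there is a set $\Xi$ of at least
$$c_n(\zeta\sqrt\epsilon)^{-1}\epsilon^{-(2n-3)/2}\ge c_nV\epsilon^{1-n}$$
pairs, no two of which satisfy (10). For distinct $\xi,\xi'\in\Xi$ we have $\gamma\le\gamma_\lambda-3\epsilon$. The same holds for $P=0$, since then $\gamma=\sqrt5/2$.

*3) The runs.* Choose levels $1/4=\lambda_1<\dots<\lambda_L\le1/2$ with $\gamma_{\lambda_{h+1}}=\gamma_{\lambda_h}+3\epsilon$. Take $L=1$ for a), and $L\ge c/\epsilon$ for b). Let $\mathcal K=\{K_\xi:\xi\in\Xi\}$ and
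$$P(s,\delta)=\sum_{\xi\in\Xi}\sum_{h=1}^L\chi_{\xi,h}(\delta)\,\lambda_hF_\xi(s).$$
The $\chi_{\xi,h}$ are smooth nonnegative bumps with disjoint supports avoiding $\delta_0=0$, each with a single peak of height one.

Suppose that the active set consists of $\delta_0$, all peaks of level below $h$, and some but not all peaks of level $h$. The multi-model value of $K_\xi$ is $\gamma_{\lambda_h}$ if the peak $(\xi,h)$ is active. Otherwise it is at most $\gamma_{\lambda_h}-3\epsilon$. Step 1 therefore returns some $K_\xi$ whose peak $(\xi,h)$ is inactive.

This peak passes the test of Step 3. It is a local maximizer of $\gamma(K_\xi,\cdot)$, and the unique global one if $L=1$. Adding it and repeating gives a run of length $L|\Xi|$.

Finally, if $L=1$ and a set $S$ misses the support of $\chi_{\xi,1}$, then $K_\xi$ violates (4). ∎

### C. The case of the $\mathcal H_2$ norm

An $\mathcal H_2$ violation need not have a witness at a single frequency, and the count changes completely.

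**Proposition 4 – Exponential growth for $\mathcal H_2$.** *There is an absolute $\epsilon>0$ with the following property. For every $V\ge C$, there are a finite family of single-input single-output plants, slow on a cover with at most $V$ cells, a finite set $\mathcal K$, and one $\mathcal H_2$ requirement, such that Algorithm 1 with global solvers makes at least $2^{cV}$ iterations. All loops satisfy $\gamma\le2$.*

*Proof.* Let $\zeta=C/V$. Let $Q$ be a large absolute constant, $\lambda=1/Q$ and $m=\lfloor1/(Q\zeta)\rfloor$. Put $f_i=\psi_{1+iQ\zeta}^2$ for $1\le i\le m$. By (8), at each frequency all the $|f_i|$ but one sum to $O(Q^{-2})$.

A greedy choice gives $2^{cm}$ vectors in $\{\pm1\}^m$ that differ pairwise in at least $m/4$ coordinates. Let $\mathcal D$ consist of these vectors and $\delta_0=0$. With $W(s)=1/(s+1)$, define
$$P_\delta=\lambda\sum_i\delta_if_i,\qquad \mathcal K=\{P_\delta:\delta\in\mathcal D\setminus\{0\}\},\qquad T_1=W\Big(\frac{PK}{1-PK}+\lambda^2\sum_if_i^2\Big).$$
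On the region of Lemma 1.c), $|f_i(s)|$ is at most $C\zeta^2$ divided by the squared distance from $s$ to the poles of $f_i$. Hence $\sum_i|f_i|\le C$ there, and the plants are slow. For large $Q$, all loops are stable with $\gamma\le2$.

For $K=P_\delta$ and $P=P_{\delta'}$ with $\delta'\ne0$, uniformly on the axis,
$$T_1=\lambda^2W\Big(2\sum_{i:\,\delta_i=\delta_i'}f_i^2+O(Q^{-2})\Big).$$
Consequently
$$\lambda^{-4}\|T_1\|_2^2=4\sum_{i:\,\delta_i=\delta'_i}\|Wf_i^2\|_2^2+O(Q^{-2}).$$
For $\delta'=0$, the right side is $\sum_i\|Wf_i^2\|_2^2+O(Q^{-2})$.

Each term $\|Wf_i^2\|_2^2$ is at least $c\zeta$. So every value with $\delta'=\delta$ exceeds every value with $\delta'\neq\delta$ by at least $c/Q-O(Q^{-2})$. Fix $Q$ so that this is positive. The norms are bounded, so they too are separated by more than an absolute $\epsilon>0$. As in Proposition 3, Step 1 returns a controller $P_\delta$ with $\delta$ inactive as long as one exists, and Step 3 then adds $\delta$. ∎

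*Remark 2.* The benchmark of [1] has an $\mathcal H_2$ objective. In such a mixed problem, and under its assumptions, Proposition 1 still bounds the iterations triggered by instability or by $\mathcal H_\infty$ requirements, because deleting the other iterations leaves a run.

## IV. Illustration: robust control of a satellite

For a general plant, $V$ may grow with the number of parameters. We show that it does not for satellites of the type considered in [1].

### A. Model

A rigid hub ($a=0$) carries any number of flexible appendages ($a\ge1$). At a common reference point, body $a$ has the $6\times6$ dynamic mass matrix
$$M_a(s)=M_a-\sum_{i\in I_a}\frac{s^2}{s^2+2\zeta_i\omega_is+\omega_i^2}\,\ell_i\ell_i^T .$$
Here $M_a$ is real symmetric, $I_0=\emptyset$, and the $\ell_i\in\mathbb R^6$ are modal participation vectors. All these data may depend on $\delta$. With $M(s)=\sum_aM_a(s)$ and $E=[0\ \ I_3]^T$, the transfer from torque to attitude is
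$$P(s,\delta)=s^{-2}E^TM(s)^{-1}E,$$
so that $n=6$. As in [1], every $\delta\in\mathcal D$ satisfies the residual mass constraints
$$R_a:=M_a-\sum_{i\in I_a}\ell_i\ell_i^T\succeq0. \tag{11}$$
We assume that for some $\Lambda\ge2$ and $\zeta>0$, throughout $\mathcal D$,
$$M_0\succeq I,\qquad\sum_aM_a\preceq\Lambda I,\qquad\Lambda^{-1}\le\omega_i\le\Lambda,\qquad\zeta\le\zeta_i\le1. \tag{12}$$
The constraint enters through the decomposition
$$M(s)=\sum_aR_a+\sum_i\mu_i(s)\,\ell_i\ell_i^T,\qquad\frac1{\mu_i(s)}=1+\frac{s^2}{2\zeta_i\omega_is+\omega_i^2},$$
in which every matrix coefficient is positive semidefinite.

### B. Number of active configurations

**Lemma 2 – Passivity beyond the axis.** *Assume (11) and (12). If $\operatorname{Re}s>0$, then $\operatorname{Re}(sM(s))\succ0$. If $s\ne0$ and $0\le\arg s\le\pi/2+\zeta/8$, then*
$$\operatorname{Re}\big(je^{-j\zeta/4}M(s)\big)\succeq\sin(\zeta/4)\,I .$$

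*Proof.* See the Appendix. ∎

**Lemma 3 – Passivity bounds the gap.** *Let $X(z)$ be holomorphic for $|z|<1$, with $\operatorname{Re}(aX(z))\succ0$ for a fixed $a\in\mathbb C$. For any scalar $p\ne0$, the graphs of $pE^TX(z)^{-1}E$ and $pE^TX(0)^{-1}E$ have gap at most $2|z|$.*

*Proof.* Write $pE^TX^{-1}E=e^{j\varphi}Y$, with $\varphi$ constant and $\operatorname{Re}Y\succ0$. The unitary map $(y,u)\mapsto(e^{-j\varphi}y-u,\ e^{-j\varphi}y+u)/\sqrt2$ sends its graph to the graph of the holomorphic contraction $Z=(Y-I)(Y+I)^{-1}$. The Schwarz lemma gives $\|Z(z)-Z(0)\|\le2|z|$. ∎

**Proposition 5 – Frequency resolution of a satellite.** *Under (11) and (12), all plants are slow on a cover with*
$$V\le C\zeta^{-1}\log\Lambda$$
*cells, whatever the numbers of appendages, modes and uncertain parameters.*

*Proof.* For $|s|\le c/\Lambda$ we have $|\mu_i-1|\le1/4$. By (11),
$$M(s)=M(0)^{1/2}(I+Z)M(0)^{1/2}\quad\text{with }\|Z\|\le1/4 .$$
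Thus $\operatorname{Re}M(s)^{-1}\succeq\frac{2}{3\Lambda}I$ and $\|P^{-1}\|\le\frac32\Lambda|s|^2\le1/4$. For $|s|\ge C\Lambda^2$ we have $|\mu_i|\le1/(2\Lambda)$, so $\operatorname{Re}M(s)\succeq I/2$ and $\|P\|\le1/4$. One cell at $0$ and one at $\infty$ therefore suffice for low and high frequencies.

Elsewhere we use Lemmas 2 and 3.

- Around $s_0=j\omega$ with $\omega>0$, apply Lemma 3 to $M(s)$ on the disc of radius $\zeta\omega/10$. Negative frequencies follow by conjugation.
- Around $s_0$ with $\operatorname{Re}s_0>0$, apply it to $sM(s)$ on the disc of radius $\operatorname{Re}s_0$.

Multiplying a matrix by a scalar $p$ moves its graph by a gap of at most $|p-1|$. This controls the variation of the remaining factor $s^{-2}$ or $s^{-1}$. The plants are therefore slow on cells of radius $c\zeta|s_0|$ centered on the axis, and on cells of radius $c\operatorname{Re}s_0$ off the axis.

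As in Lemma 1.c), each dyadic annulus needs $C/\zeta$ such cells. There are at most $C\log\Lambda$ annuli to cover. ∎

### C. Global worst-case search

A local search can miss the worst case, so termination alone does not certify robustness. To obtain a certificate, we add three assumptions.

- **(A1)** Each $M_a$ is affine in at most 21 parameters of its own, and each $\ell_i$ in at most 6 of its own, all ranging over $[-1,1]$. Each $\omega_i$ and $\zeta_i$ ranges over its own interval. The set $\mathcal D$ is this box intersected with (11).
- **(A2)** The numbers $r_a=\max\|M_a\|+\sum_{i\in I_a}\max|\ell_i|^2$, with maxima over the box, satisfy $\sum_ar_a\le\Lambda$.
- **(A3)** At the center of the box, $R_a\succeq\sigma r_aI$ for every $a$, with $\sigma>0$.

Let $m_0$ be the total number of modes and bodies. We count arithmetic operations, roundings and table lookups at unit cost.

**Lemma 4 – Approximation of a sum of sets.** *Let $\mathcal A_1,\dots,\mathcal A_k\subset\mathbb R^d$ have at most $Q$ points each, with $\mathcal A_i$ in the ball of radius $\varrho_i$ about $0$. Let $0<\tau\le1$. In $O_d(k(Q+\tau^{-2d}))$ operations, one can compute $O_d(\tau^{-d})$ elements of $\mathcal A_1+\dots+\mathcal A_k$, with their decompositions, such that every element of the sum is within $\tau\sum_i\varrho_i$ of one of them.*

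*Proof.* See the Appendix. The argument adapts [16], [17]. ∎

**Proposition 6 – Global certification.** *Assume (11), (12) and (A1)–(A3). In $m_0\,(\Lambda\Gamma/(\zeta\sigma\epsilon))^{C}$ operations, one can compute a set $S\subset\mathcal D$ of at most $(\Lambda\Gamma/(\zeta\epsilon))^{C}$ configurations with the following properties.*

*a) Every controller with $\max_S\gamma(K,\cdot)\le\Gamma$ stabilizes every $\delta\in\mathcal D$. For every requirement of Section II, it satisfies*
$$\max_{\mathcal D}\|T_i\|_\infty\le\max_S\|T_i\|_\infty+\epsilon .$$

*b) Let $n_T=1$ and $T_1=H$. Let Steps 2 and 3 return the worst element of $S$, and suppose that Step 1 always satisfies Definition 1(i). Then Algorithm 1 stops after at most $C\Gamma^{19}\zeta^{-1}\epsilon^{-5}\log\Lambda$ iterations, and its output satisfies $\max_{\mathcal D}\gamma\le\beta_1+2\epsilon$.*

*Proof.* Put $\eta=\epsilon/(2\Gamma^2)$. We construct $S$, containing $\delta_0$, such that
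$$\forall s\in\mathbb C_+\ \ \forall\delta\in\mathcal D\ \ \exists\delta'\in S:\quad\operatorname{gap}(\mathcal G_\delta(s),\mathcal G_{\delta'}(s))\le\eta. \tag{13}$$
By Proposition 5 and Lemma 1.a), it is enough to achieve accuracy $\eta/2$ at $CV\eta^{-2}$ finite nonzero points of $\mathbb C_+$. By conjugation we may take $\operatorname{Im}s\ge0$. Fix such a point $s$, and let $\tau=c\eta\zeta^2/\Lambda$.

*1) One body.* The pair $(M_a(s),R_a)$ is the sum of $(M_a,M_a)$ and of the terms
$$-\big((1-\mu_i(s))\ell_i\ell_i^T,\ \ell_i\ell_i^T\big),\qquad i\in I_a .$$
These terms lie in a space of fixed dimension and depend on disjoint groups of at most 21 parameters. On $\mathbb C_+$ we have $|1-\mu_i|\le C/\zeta$, and the derivatives of $\mu_i$ with respect to $\log\omega_i$ and $\zeta_i$ are bounded by $C/\zeta^2$.

Grid the parameters of each term with $(\Lambda/(\zeta\sigma\tau))^C$ points, and apply Lemma 4 with accuracy $c\tau\sigma\zeta$. This gives a list of points of the box of body $a$ whose pairs $(M_a(s),R_a)$ approximate those of the whole box within $\tau\sigma r_a$. Discard the listed points that violate (11).

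Now take any feasible point, and multiply the parameters of $M_a$ and of the $\ell_i$ by $1-\tau$. This moves $M_a(s)$ by at most $C\tau r_a/\zeta$. The matrix $R_a$ is concave in these parameters for the semidefinite order, so (A3) gives $R_a\succeq\tau\sigma r_aI$ at the new point. The listed neighbor of the new point is therefore feasible and was not discarded. The remaining list thus approximates every feasible $M_a(s)$ within $C\tau r_a/\zeta$.

*2) All bodies.* Apply Lemma 4 to the lists of matrices $M_a(s)$. We obtain at most $\tau^{-C}$ configurations of $\mathcal D$ such that every $M=M(s,\delta)$, $\delta\in\mathcal D$, is within $C\tau\Lambda/\zeta$ of a listed matrix $M'$. If $M'\ne M$, Lemma 2 allows us to apply Lemma 3 to
$$X(z)=M+z\sin(\zeta/4)\,\frac{M'-M}{\|M'-M\|}.$$
The gap between the two plants is then at most $2\|M'-M\|/\sin(\zeta/4)\le\eta/2$. The union of these lists over the points $s$ satisfies (13), with the stated size and cost.

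*3) The certificate.* Let $\max_S\gamma(K,\cdot)\le\Gamma$, and take $s,\delta,\delta'$ as in (13). Every unit vector $\kappa\in\mathcal L_K(s)$ satisfies
$$\operatorname{dist}(\kappa,\mathcal G_\delta(s))\ge1/\Gamma-\eta\ge1/(2\Gamma).$$
By (F1) and (F2), the loop $(K,\delta)$ is stable and $\gamma(K,\delta)\le2\Gamma$.

The projectors $H=H(s;K,\delta)$ and $H'=H(s;K,\delta')$ have the same kernel, so $H-H'=(I-H')H$. For $v\in\mathcal G_\delta(s)$ we have $|(I-H')v|\le\Gamma\eta|v|$. Hence $\|H-H'\|\le2\Gamma^2\eta=\epsilon$, which proves a).

Part b) follows from a), Proposition 5, and Proposition 2.b) applied with $S$ in place of $\mathcal D$. ∎

*Remark 3.* The list $S$ does not depend on the controller, so it is computed once. If Step 1 is solved globally in b), the output is within $2\epsilon$ of the global robust optimum over $\mathcal K$. The exponent $C$ is large, and the construction is not proposed as a practical routine.

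## V. Conclusion

Under a stability margin on the active configurations and slow variation in frequency, the length of the loop of [1], [2] for $\mathcal H_\infty$ requirements is bounded in terms of the loop size, the frequency resolution and the tolerance. The numbers of uncertain parameters, states and controller parameters do not enter otherwise, and neither does the shape of the uncertainty set. For the loop-shaping criterion, the worst-case orders are $V\epsilon^{1-n}$ with a global search and $V\epsilon^{-n}$ with a local one. For the satellites of Section IV, the residual mass constraint keeps $V$ bounded as modes are added.

Two questions remain open. For general weights and arbitrary searches, the optimal exponent of $1/\epsilon$ is only shown to lie between $n$ and $2n$. The lower bounds also use specially constructed finite controller sets, so standard structures may admit smaller counts.

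## Appendix: Mathematical proofs

**Lemma 2: Passivity beyond the axis**

*Proof.* For $\operatorname{Re}s>0$, the number
$$\frac1{s\mu_i}=\frac1s+\frac1{2\zeta_i\omega_i+\omega_i^2/s}$$
has positive real part, and so does $s\mu_i$. The first claim follows from (11) and $R_0\succeq I$.

For the second claim, note that $\operatorname{Re}(je^{-j\zeta/4})=\sin(\zeta/4)$. It is therefore enough to prove $\operatorname{Re}(je^{-j\zeta/4}\mu_i)>0$. This is equivalent to
$$\operatorname{Im}\big(e^{j\zeta/4}(1+q)\big)>0,\qquad q=\frac{x^2}{1+2\zeta_ix},\quad x=\frac s{\omega_i}.$$
Let $\alpha=\arg x$ and $\alpha'=\arg(1+2\zeta_ix)\in[0,\alpha]$. The argument of $e^{j\zeta/4}q$ is
$$\vartheta=\zeta/4+2\alpha-\alpha'\ \in\ (0,\ \pi+\zeta/2-\alpha'].$$
If $\vartheta\le\pi$, the claim is immediate.

Otherwise $|\alpha-\pi/2|\le\zeta/8$ and $\alpha'<\zeta/2$. If $|x|\ge1/2$, then
$$\alpha'\ge\arg(1+\zeta e^{j\alpha})\ge\arctan(0.88\,\zeta)>\zeta/2,$$
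a contradiction. Hence $|x|<1/2$ and $|q|\le1/(4\sin\alpha)<1/3$. It follows that
$$\operatorname{Im}\big(e^{j\zeta/4}(1+q)\big)\ge\sin(\zeta/4)-\zeta/6>0 .\qquad ∎$$

**Lemma 4: Approximation of a sum of sets**

*Proof.* Add copies of $\{0\}$ so that $k$ is a power of two, and place the sets at the leaves of a balanced binary tree. For each node, let $\varrho$ be the sum of the radii below it.

At a leaf, the candidates are the points of its set. At an internal node, they are all sums of one point from the list of each child. At height $h\ge0$, keep one candidate in each occupied cube of a grid of diameter $\tau\varrho/(4(h+1)^2)$.

Candidates are true partial sums, so they lie in the ball of radius $\varrho$. Each list thus has $O_d(((h+1)^2/\tau)^d)$ points. The errors made at height $h$ add up to at most $\tau\sum_i\varrho_i/(4(h+1)^2)$, and their total over all heights is at most $\frac\tau2\sum_i\varrho_i$. A final thinning at the root, with cubes of diameter $\frac\tau2\sum_i\varrho_i$, leaves $O_d(\tau^{-d})$ points.

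There are $k2^{-h}$ nodes at height $h$, and $\sum_h2^{-h}(h+1)^{4d}$ converges. The cost is therefore $O_d(k(Q+\tau^{-2d}))$. Each decomposition is recovered by following pointers, in $O(k)$ operations. ∎

## References

[1] E. Kassarian, F. Sanfedino, D. Alazard and A. Marrazza, "Worst-case search in constrained uncertainty space for robust $\mathcal H_\infty$ synthesis," arXiv:2511.15480, 2025.

[2] P. Apkarian, M. N. Dao and D. Noll, "Parametric robust structured control design," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] R. D. Braatz, P. M. Young, J. C. Doyle and M. Morari, "Computational complexity of $\mu$ calculation," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[4] J. W. Blankenship and J. E. Falk, "Infinitely constrained optimization problems," *J. Optim. Theory Appl.*, vol. 19, 1976.

[5] A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optim. Methods Softw.*, vol. 24, 2009.

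[6] M. Zagorowska, P. Falugi, E. O'Dwyer and E. C. Kerrigan, "Automatic scenario generation for efficient solution of robust optimal control problems," arXiv:2303.08540, 2023.

[7] T. Alamo, R. Tempo, A. Luque and D. R. Ramirez, "Randomized methods for design of uncertain systems: sample complexity and sequential algorithms," *Automatica*, vol. 52, 2015.

[8] I. Horowitz, "Survey of quantitative feedback theory (QFT)," *Int. J. Control*, vol. 53, 1991.

[9] B. R. Barmish, *New Tools for Robustness of Linear Systems*. Macmillan, 1994.

[10] L. Qiu and E. J. Davison, "Pointwise gap metrics on transfer matrices," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[11] G. Vinnicombe, *Uncertainty and Feedback: $\mathcal H_\infty$ Loop-Shaping and the $\nu$-Gap Metric*. Imperial College Press, 2001.

[12] D. McFarlane and K. Glover, "A loop-shaping design procedure using $\mathcal H_\infty$ synthesis," *IEEE Trans. Autom. Control*, vol. 37, 1992.

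[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[14] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[15] G. K. Kamenev, "A class of adaptive algorithms for approximating convex bodies by polyhedra," *Comput. Math. Math. Phys.*, vol. 32, 1992.

[16] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[17] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.
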